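# The Overflow Law: Size and Accuracy of Factorized Neural Fields with MLP Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized neural fields such as FUTON, TensoRF, and K-Planes multiply features read from small tables and decode the product with a head. For FUTON with a linear head, SVDs bracket the best error before training. For an MLP head, that analysis gives no lower bound. We show that with a ReLU head, size and accuracy are related by a **bipartite matching**. Expand a sampled signal in a local orthonormal basis, such as pixels, the block DCT, or wavelets. Let each axis-aligned slice of each subband hold as many coefficients as the rank, and let the head hold one coefficient per weight. We call the least energy left over the **overflow**. For every signal, we build without training a field whose squared error is exactly the overflow. For all but an exponentially small fraction of the sign patterns of its coefficients, no field of somewhat smaller size gets below $1-\varepsilon$ times the overflow. At fixed dimension, $\varepsilon$, and relative bandwidth, the gap in size is logarithmic in the head's width for pixels and the block DCT, and polylogarithmic in width and resolution for wavelets. If local pseudorandom generators exist, no efficiently computable lower bound of this strength is valid for all signals. We also obtain worst-case rates for Besov balls, up to logarithms, and for solids under smooth graphs, up to constants at fixed width.

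## 1 Introduction

Many fast implicit neural representations keep most of their parameters in feature tables along the coordinate axes or planes [1–3]. FUTON, due to Ashtari et al. [1], is a simple example. Each coordinate is expanded in $K$ cosines and projected onto $R$ components. The components are multiplied across axes, and a head maps them to the signal.

With a linear head, Ashtari et al. bracket the best error of a given size from the samples. A *certified* model attains one side of the bracket, and a *ceiling* on accuracy gives the other. Their image and radiance-field models, however, use a small MLP head, which gains 7.4 dB on images. Their ceiling does not apply to it, and their certified model makes no use of it.

We give a bracket for the MLP head. The relevant quantity is no longer a spectrum. It is how many significant coefficients the signal has, and whether they can be distributed among the table rows and the head. Two ReLU units per table and subband suffice to decode every such distribution among the rows. For typical signs, no head of bounded depth does much better.

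**Contributions.**

- **Certified model:** For every sampled signal, a field with one hidden layer attains the overflow exactly, with a rank overhead proportional to the number of subbands (Thm. 1).
- **Ceiling:** For every profile of coefficient magnitudes and almost every choice of signs, the overflow at enlarged capacities bounds the error from below. This covers ReLU heads of any fixed depth, and arbitrary decoders at finite precision (Thm. 2).
- **Hardness:** Assuming local pseudorandom generators, no efficient method gives such a ceiling for all signs (Thm. 3).
- **Rates:** We derive worst-case rates for Besov balls and for solids under smooth graphs, compare line and plane tables, and separate MLP from linear heads on images and volumes (Sec. 5).

**Notation.** Except in Thm. 4, signals are real functions on a grid $\mathbb X$ with $C\ge2$ axes, $L$ samples per axis, and $N=L^C$ points, and $\|f\|^2=\sum_{\mathbf x}f(\mathbf x)^2$. We write $t_+=\max(t,0)$. The letter $c$ denotes an axis when it is an index and otherwise a positive constant, which may change between occurrences. Constants may depend on $C$.

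## 2 Related Work

**Factorized Neural Fields.** The closest result is the linear-head bracket of [1]. In two dimensions, GA-Planes has been related to low-rank plus low-resolution matrix factorization [4]. Nguyen and Fridovich-Keil [5] study compression error bounds for signal parameterizations, and Kopnina et al. [6] evaluate low-rank tensors followed by a sigmoid on binary volumes. We know of no earlier two-sided, signal-dependent law for an MLP head.

**Nonlinear Low-Rank Models.** Alon, Frankl, and Rödl [7] bound sign rank from above with univariate polynomials and from below by counting. The polynomial construction yields exact thresholded factorizations of graphs of bounded degree [8] or arboricity [9]. Saul [10] represents sparse matrices as ReLUs of low-rank ones. Our gates use this idea. We combine it with an optimal assignment of coefficients to tables and head, and show that the assignment is also necessary for lossy approximation.

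**Lower Bounds.** We use sign-pattern counting [11, 12], applied layer by layer as in [13]. Randomizing the signs of coefficients follows Donoho [14], and one step uses the offset argument of [15]. A global parameter count cannot see where a signal's detail lies. We localize the count using the dual prices of the matching problem and a sampling scheme shared along slices. Thm. 3 adapts the reasoning of natural proofs [16] and of Daniely and Vardi [17].

## 3 Preliminaries

### 3.1 Factorized Neural Fields

Let $\mathbb A$ be a family of nonempty sets of axes that covers all axes. A **field of rank $R$** has one table $\mathbf h_\alpha(\mathbf x_\alpha)\in\mathbb R^R$ for each $\alpha\in\mathbb A$. With a one-hidden-layer head of **width** $M$, it computes

$$
\mathbf g(\mathbf x)=\bigodot_{\alpha\in\mathbb A}\mathbf h_\alpha(\mathbf x_\alpha),\qquad
\hat s(\mathbf x)=b_0+\sum_{m=1}^M v_m\big(\mathbf u_m^\top\mathbf g(\mathbf x)+b_m\big)_+ .
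\tag{1}
$$

The head has $W=RM+2M+1\le4RM$ weights, counting biases. Singletons $\alpha$ give **line** tables, and pairs give **plane** tables as in [3].

FUTON has line tables whose entries are combinations of $\cos(k\pi x)$, $k<K$, sampled at $L$ distinct points of $[0,1]$. These are the polynomials of degree below $K$ in $\cos\pi x$, so at $K=L$ the tables are arbitrary. The ratio $K/L$ is the *relative bandwidth*. We write $E_s(R,M)$ for the infimum of $\|s-\hat s\|^2$ over FUTONs with $K=L$.

### 3.2 Local Bases

**Definition 1 (Local Basis).** An orthonormal basis of $\mathbb R^{\mathbb X}$ is *local with $B$ subbands* if its elements are

$$
\psi_\lambda(\mathbf x)=\prod_{c=1}^C w_{b,c,i_c}(x_c),\qquad \lambda=(b,\mathbf i),\quad 1\le b\le B,
$$

where $\mathbf i$ ranges over a product set depending on $b$ and, for fixed $b$ and $c$, the unit vectors $w_{b,c,i}$ have disjoint supports.

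Pixels have $B=1$, and the $8\times8$ block DCT has $B=64$. For $L$ a power of two, Haar wavelets have $B=(2^C-1)\log_2L+1$. Periodized Daubechies wavelets of fixed order have $B=O(\log L)$, after splitting the positions in each level into residue classes.

We write $z_\lambda=\langle s,\psi_\lambda\rangle$. For signs $\sigma_\lambda=\pm1$, let $s_\sigma=\sum_\lambda\sigma_\lambda z_\lambda\psi_\lambda$.

## 4 Methods

### 4.1 The Overflow

The coefficient $\lambda=(b,\mathbf i)$ belongs to one **slice** $(b,\alpha,\mathbf i_\alpha)$ for each $\alpha\in\mathbb A$. For an image with line tables, these are its row and its column within its subband.

**Definition 2 (Overflow).** A set $\mathbb S$ of coefficients is *$(R,W)$-storable* if each member can be assigned to one of its slices or to the head, so that every slice receives at most $R$ members and the head at most $W$. The *overflow* is

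$$
\Omega_s(R,W)=\min\Big\{\sum_{\lambda\notin\mathbb S}z_\lambda^2:\ \mathbb S\text{ is }(R,W)\text{-storable}\Big\}.
$$

It depends only on the magnitudes $|z_\lambda|$. The storable sets form a transversal matroid [18], so a greedy algorithm computes it. Visit the coefficients by decreasing magnitude, and keep each one for which an augmenting path exists. This takes $O(N^2)$ operations.

### 4.2 Error Analysis

**Theorem 1 (Certified Field; proof in App. A).** *For every signal $s$ and integers $1\le R,M\le N$, there is a field (1) with*

$$
\text{rank}\le(|\mathbb A|+1)B(3R+1),\qquad \text{width}\le2M+2(|\mathbb A|+1)B,
$$

*and $\|s-\hat s\|^2=\Omega_s(R,RM)$. It can be built in $N^{O(1)}$ arithmetic operations.*

*If $\|s\|\le1$, a randomized construction attains the same error and width at rank $O(BR\log N)$, with all table entries and weights bounded by a constant.*

In the second construction, rounding to $O(\log(N/\delta))$ bits therefore changes the output by at most $\delta$.

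**Theorem 2 (Ceiling; proof in App. B).** *Let $s,s_0$ be signals, $0<\varepsilon<1$, and $R\ge0$. Fix one of the following decoders.*

1. *A ReLU head with $J$ hidden layers of width $M$ and $W$ real weights. It receives $\mathbf g(\mathbf x)$ and, optionally, any fixed encoding of $\mathbf x$. Put $\Lambda=\lceil cB\varepsilon^{-1}\log(2BM/\varepsilon)\rceil$, with $c$ depending on $C$ and $J$.*
2. *Any function of $\mathbf x$, the rows $\mathbf h_\alpha(\mathbf x_\alpha)$, and $W\ge1$ weights, where table entries and weights are $Q$-bit numbers. Put $\Lambda=\lceil cB\varepsilon^{-1}(Q+\log2B)\rceil$.*

*For all but a fraction $e^{-W}$ of the sign patterns $\sigma$, every field of rank $R$ with that decoder satisfies*

$$
\|s_0+s_\sigma-\hat s\|^2\ \ge\ (1-\varepsilon)\,\Omega_s(\Lambda R,\Lambda W).
$$

*In the pixel basis, this holds with the error summed over the support of $s$ only.*

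Case 1 places no bound on the weights or the bandwidth. Since the magnitudes are arbitrary, the theorem applies to any random signal whose signs are independent and uniform given its magnitudes.

**Corollary 1 (The Overflow Law).** *Let $R,M\ge4(C+1)B$, and put $R_0=\lfloor R/(4(C+1)B)\rfloor$ and $M_0=\lfloor M/4\rfloor$. With $\Lambda$ as in case 1 for $J=1$,*

$$
(1-\varepsilon)\,\Omega_s(\Lambda R,\,4\Lambda RM)\ \le\ E_{s_\sigma}(R,M)\ \le\ \Omega_s(R_0,\,R_0M_0).
$$

*The upper bound holds for all $\sigma$, and the lower bound for all but a fraction $e^{-RM}$.*

This is Thm. 1 at $(R_0,M_0)$ together with Thm. 2. The capacities on the two sides differ by a factor $O(B\Lambda)$. For fixed $B$ and $\varepsilon$, that factor is $O(\log M)$ at every resolution.

### 4.3 Bandwidth

A linear head cannot pass the truncation error of its $K$ cosines. An MLP head has no such limit on a grid.

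**Proposition 1 (No Truncation Floor; proof in App. A).** *Let $3\le K\le L$ and $m=\lceil L/\lfloor(K-1)/2\rfloor\rceil$. Every field (1) with line tables is reproduced on $\mathbb X$ by a FUTON with $K$ cosines per axis, rank $m^C(R+C)$, and width $m^CM$.*

Hence Cor. 1 holds at any fixed relative bandwidth, with constants depending on it. This agrees qualitatively with [1], where at $K/L=1/2$ the truncation caps the analyzed linear model at 29.86 dB while the MLP head reaches 46.33 dB.

### 4.4 Computational Complexity

Some sign patterns beat the overflow. A rank-one $\pm1$ image in the pixel basis is an example. One might hope for a better efficient ceiling that detects all such cases, as the SVD does for linear heads on grayscale images.

We rule this out under the following assumption. *For every integer $a\ge2$, there are a constant $k$ and maps $\{0,1\}^n\to\{0,1\}^{n^a}$, each output depending on at most $k$ inputs, whose outputs polynomial-size circuits distinguish from uniform with only negligible advantage.* Composing the local generators assumed in [19] gives such maps.

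**Theorem 3 (No Efficient Ceiling for All Signals; proof in App. C).** *Under this assumption, for every $0<\delta<1$ there is a constant $M$ such that the following hold for $L\times L$ images with values $\pm1$, along an infinite sequence of $L$, with $R=\lfloor L^\delta\rfloor$.*

1. *Almost all images have $E_s(R,M)\ge L^2/2$. Yet a polynomial-time algorithm that always outputs a lower bound on $E_s(R,M)$ outputs a positive number on only a negligible fraction of them.*
2. *Some distribution of images with $E_s(R,M)=0$ cannot be fitted efficiently: no polynomial-time algorithm, with non-negligible probability, outputs rational tables and weights of rank and width at most $L^{1-\delta}$ with squared error below $L^2/2$.*

## 5 Applications

The results of this section are proved in App. D.

### 5.1 Images and Besov Balls

Take a wavelet basis from Sec. 3.2, with $2^j$ positions per axis at level $j$. For $0<p\le2$ and $\beta>0$ with $\beta\ge C(1/p-1/2)$, let $\mathbb B^\beta_p$ contain the signals whose level-$j$ coefficients have $\ell^p$ norm at most $2^{-j(\beta+C/2-C/p)}$ for all $j$. The scaling coefficient counts as level 0.

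**Corollary 2 (Besov Rates).** *Let $n=RM+R^{C/(C-1)}$. If $R,M\ge4(C+1)B$ and $n\le N/(\log L)^c$ for a sufficiently large $c$, then, up to a factor polylogarithmic in $L$,*

$$
\sup_{s\in\mathbb B^\beta_p}E_s(R,M)=n^{-2\beta/C}.
$$

*For $C=2$ and $R\le L/4$, the worst-case squared error of a linear head is at least a constant times $R^{-2(\beta+1/2-1/p)}$.*

The case $C=2$, $\beta=p=1$ models images of bounded variation. There a head of width $O(\log L)$ attains $R^{-2}$ up to logarithms, while a linear head cannot beat $R^{-1}$.

### 5.2 Volumes

**Corollary 3 (Lines versus Planes).** *Let $C=3$, and consider plane tables of rank $R$ with a decoder from Thm. 2 and $W\le LR$. For all but a fraction $e^{-W}$ of signs, some FUTON of width $O(B)$, with $O(B\Lambda)$ times as many table entries, has squared error on $s_\sigma$ at most $1/(1-\varepsilon)$ times that of every such field.*

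The converse fails at bounded width. A cube of side $n$ filled with random signs is represented exactly with $O(Ln^2)$ line entries. By Thm. 2, a small relative error needs order $L^2n$ plane entries.

The head also matters at ranks above $L$, where the matricization bound of [1] vanishes.

**Proposition 2 (Textured Plane).** *Let $L=8n^3$, and let $s$ have independent random signs on the plane $x_1+x_2=x_3$ in $\{0,\dots,L-1\}^3$ and vanish elsewhere. A FUTON with $K=L$, rank $3L+1$, and width 2 represents $s$ exactly. The best linear head of rank at most $cL^{4/3}$ has expected squared error at least $cL^2$.*

The texture is random, so this is not an explicit tensor rank bound in the sense of [20].

### 5.3 Smooth Solids

A smooth boundary has highly correlated wavelet signs. Thm. 2 still gives the sharp rate when applied to random boundaries. Let $\mathbb H^\beta$ consist of the indicators of

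$$
\{\mathbf x\in[0,1]^C:\ x_C<f(x_1,\dots,x_{C-1})\},
$$

where $1/4\le f\le3/4$ and the even 2-periodic extension of $f$ has Hölder norm of order $\beta>0$ at most 1.

**Theorem 4 (Smooth Solids).** *Fix $M\ge2$. For $K,R\ge2$, FUTONs with $K$ cosines per axis, rank $R$, and width $M$ satisfy*

$$
\sup_{s\in\mathbb H^\beta}\ \inf_{\hat s}\ \|s-\hat s\|_{L^2([0,1]^C)}^2\ \asymp\ K^{-\beta}+R^{-\beta/(C-2)},
$$

*where the second term is absent for $C=2$. The constants depend on $C$, $\beta$, and $M$.*

With $P$ parameters, the best choice of $K$ and $R$ gives $P^{-\beta/(C-1)}$. Two hidden units thus reach the rate known for deep ReLU networks on such solids [21]. In two dimensions, rank 2 suffices for a perfectly sharp curved edge.

## 6 Conclusion

For typical coefficient signs, the accuracy of a factorized field with an MLP head is determined by a matching between coefficients and parameters, up to the size factors in Cor. 1. The matching is computable before training, and one hidden layer attains it for every signal.

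**Limitations.** The ceiling holds for almost all signs, so a particular natural signal may do better. The bracket gives scaling laws, and its constants are too large to predict decibels at the sizes used in [1]. We do not claim that the dependence on $B$ or on the relative bandwidth is sharp, and Prop. 1 may use very large weights. We treat one output channel and prove nothing about gradient descent.

# Supplementary Material

App. A gives the constructions, App. B the ceiling, App. C the hardness result, and App. D the applications.

## A Proofs of Thm. 1 and Prop. 1

**Gates.** Two hidden units switch a value on or off:

$$
(v+\gamma)_+-\gamma_+=\begin{cases}v,&\gamma\ge|v|,\\0,&\gamma\le-|v|\ \text{ or }\ v=0.\end{cases}
\tag{2}
$$

Fix an optimal $(R,RM)$-storable set $\mathbb S$ and its assignment. We build $\hat s=\sum_{\lambda\in\mathbb S}z_\lambda\psi_\lambda$, whose squared error is the overflow by Parseval.

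**One subband.** Fix $b$ and omit it. Let $\iota_c(x_c)$ be the index $i$ such that the support of $w_{c,i}$ contains $x_c$, chosen arbitrarily if there is none. Put $w(\mathbf x)=\prod_c\sum_iw_{c,i}(x_c)$. For any array $F$,

$$
\sum_{\mathbf i}F(\mathbf i)\psi_{\mathbf i}(\mathbf x)=w(\mathbf x)F(\iota(\mathbf x)).
\tag{3}
$$

Choose distinct primes $\nu_{c,i}$ and put $\theta(\mathbf i)=\prod_c\nu_{c,i_c}$. This function is injective and integer-valued, and all its powers are separable.

For a set $\mathbb P$ of at most $R$ indices, let $V_{\mathbb P}$ be a polynomial in $\theta$ of degree below $R$ that equals $z$ on $\mathbb P$. Let

$$
G_{\mathbb P}=1-2\prod_{\mathbf i'\in\mathbb P}\big(\theta-\theta(\mathbf i')\big)^2 .
$$

Then $G_{\mathbb P}=1$ on $\mathbb P$ and $G_{\mathbb P}\le-1$ elsewhere, also when $\mathbb P$ is empty.

**Coefficients assigned to slices.** For $\alpha\in\mathbb A$, let $\mathbb P(\mathbf i_\alpha)$ be the set assigned to the slice $(b,\alpha,\mathbf i_\alpha)$. Put

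$$
V(\mathbf i)=V_{\mathbb P(\mathbf i_\alpha)}(\mathbf i),\qquad G(\mathbf i)=G_{\mathbb P(\mathbf i_\alpha)}(\mathbf i).
$$

These are sums of $R$ and $2R+1$ terms of the form $a_k(\mathbf i_\alpha)\theta(\mathbf i)^k$. After composing with $\iota$, and optionally multiplying by $w$, each term is a function of $\mathbf x_\alpha$ times univariate functions. As $\mathbb A$ covers all axes, it is a valid component of $\mathbf g$.

Apply (2) with $v=w\cdot(V\circ\iota)$ and $\gamma=\Gamma\,G\circ\iota$, where $\Gamma\ge\max|v|$. By (3), the output is the sum of $z_\lambda\psi_\lambda$ over the coefficients of this subband assigned through $\alpha$. The cost is $3R+1$ components and two units per subband and table.

**Coefficients assigned to the head.** Split these into groups of at most $R$, each within one subband. At most $M+B$ groups are needed. For each subband, add the $3R+1$ components $w\cdot(\theta\circ\iota)^k$, $k<R$, and $(\theta\circ\iota)^k$, $k\le2R$.

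For a group $\mathbb P$, the coefficients of $V_{\mathbb P}$ and $G_{\mathbb P}$ now serve as head weights, and (2) outputs the group with two units. Summing all outputs gives $\hat s$ with the stated rank and width.

**Bounded weights.** Replace the powers of $\theta$ by $r=\lceil cR\log N\rceil$ features $\phi_k(\mathbf i)=\prod_c\xi_{k,c,i_c}$, with independent random signs $\xi$. They satisfy $\mathbb E\,\phi_k(\mathbf i)\phi_k(\mathbf i')=\delta_{\mathbf i\mathbf i'}$. Put

$$
G_{\mathbb P}(\mathbf i)=\frac4r\sum_{k=1}^r\sum_{\mathbf i'\in\mathbb P}\phi_k(\mathbf i')\phi_k(\mathbf i)-2 .
$$

Each inner sum has mean $1_{\mathbb P}(\mathbf i)$, and its variance and absolute value are at most $R$. By Bernstein's inequality, the average over $k$ is within $1/4$ of the mean, except with probability $2e^{-c'r/R}$.

The matrix Chernoff bound [22] shows that the Gram matrix $r^{-1}\sum_k\phi_k\phi_k^\top$, restricted to $\mathbb P$, has smallest eigenvalue at least $1/2$, except with probability $Re^{-r/(8R)}$.

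There are at most $N$ nonempty sets and $N$ indices. For large $c$, all these events hold together with probability at least $1/2$, and they can be checked. Then $G_{\mathbb P}\ge1$ on $\mathbb P$ and $G_{\mathbb P}\le-1$ elsewhere.

Take $V_{\mathbb P}$ to be the least-norm interpolant of $z$ on $\mathbb P$. Its coefficient vector has norm at most $\sqrt{2/r}$, so $|V_{\mathbb P}|\le\sqrt2$ everywhere. Since $|w|\le1$, the construction goes through with $\Gamma=2$ and bounded entries. ∎

**Proof of Prop. 1.** Split each axis into $m$ groups of at most $(K-1)/2$ samples. This splits $\mathbb X$ into at most $m^C$ blocks. On a block $\prod_c\mathbb I_c$, interpolate every table by polynomials of degree below $K$ in $\cos\pi x_c$. The function

$$
D(\mathbf x)=\sum_c\prod_{y\in\mathbb I_c}(\cos\pi x_c-\cos\pi y)^2
$$

has rank at most $C$ and degree below $K$. It vanishes on the block and is positive on the rest of $\mathbb X$.

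Copy the hidden layer for this block and subtract a large multiple of $D$ from each pre-activation. The copy is unchanged on the block and zero elsewhere. Sum the copies and add $b_0$ once. ∎

## B Proof of Thm. 2

**Outline.** Dual prices locate the congested slices. Sampling reduces each slice to a few table rows, however wide its basis functions are. Those rows and the head then have too few parameters to correlate with the signs.

Put $\eta=\varepsilon/16$ and $t=\lceil B/\eta\rceil$.

**Step 1: Prices.** Maximizing the stored energy is a weighted bipartite assignment problem, so its linear relaxation is integral [18]. Its dual has a price $\pi_v\ge0$ for each slice $v$, a price $\pi_0\ge0$ for the head, and variables $u_\lambda\ge0$. It minimizes

$$
\sum_\lambda u_\lambda+\Lambda R\sum_v\pi_v+\Lambda W\pi_0
$$

subject to $u_\lambda+\pi_0\ge z_\lambda^2$, and $u_\lambda+\pi_v\ge z_\lambda^2$ for all $v\ni\lambda$. Fix optimal prices and put

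$$
y_\lambda=\min\{z_\lambda^2,\ \pi_0,\ \min_{v\ni\lambda}\pi_v\},\qquad Y=\sum_\lambda y_\lambda,\qquad \Pi=R\sum_v\pi_v+W\pi_0 .
$$

Then $u_\lambda=z_\lambda^2-y_\lambda$, and strong duality gives

$$
\Omega_s(\Lambda R,\Lambda W)=Y-\Lambda\Pi .
\tag{4}
$$

We may assume $\pi_0>0$, since otherwise the overflow is zero.

For $j\ge0$, let $\tau_j=2^{-j}\pi_0$. The *class* $\mathbb S_{b,j}$ consists of the coefficients of subband $b$ with $\tau_j/2<y_\lambda\le\tau_j$. All their slices lie in the set $\mathbb U_{b,j}$ of slices of subband $b$ with $\pi_v>\tau_j/2$. Summing geometric series,

$$
\sum_{b,j}\tau_j|\mathbb U_{b,j}|\le4\sum_v\pi_v,\qquad \sum_{b,j}\tau_j(W+j)\le4BW\pi_0 .
\tag{5}
$$

**Step 2: Sampling.** For each $(b,c,i)$ and $\ell\le t$, draw an independent coordinate $X^\ell_{b,c,i}$ with law $w_{b,c,i}^2$. For $\lambda=(b,\mathbf i)$, the point $\mathbf X^\ell_\lambda=(X^\ell_{b,c,i_c})_c$ has law $\psi_\lambda^2$. Define

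$$
T_\lambda(f)=\frac1t\sum_{\ell=1}^t\frac{f(\mathbf X^\ell_\lambda)}{\psi_\lambda(\mathbf X^\ell_\lambda)} .
$$

Its mean is $\langle f,\psi_\lambda\rangle$. Its variance is at most $t^{-1}$ times the energy of $f$ on the support of $\psi_\lambda$. Supports are disjoint within each subband, so for every fixed $f$,

$$
\mathbb E\sum_\lambda T_\lambda(f)^2\le(1+B/t)\|f\|^2\le(1+\eta)\|f\|^2 .
\tag{6}
$$

Moreover, $T_\lambda(\psi_{\lambda'})=\delta_{\lambda\lambda'}$ whenever $\lambda$ and $\lambda'$ share a subband.

**Step 3: Counting.** Fix the sample, a class $\mathbb S_{b,j}$ of size $n\ge1$, and all signs outside it. For $\lambda$ in the class, $z_\lambda\ne0$, and we can write

$$
T_\lambda(s_0+s_\sigma-\hat s)=z_\lambda(\sigma_\lambda-q_\lambda).
$$

Here $q_\lambda$ is an affine function of $t$ values of $\hat s$, with coefficients that do not depend on the signs in the class.

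The sample points of all coefficients in a slice $(b,\alpha,\mathbf i_\alpha)$ read the same $t$ rows of table $\alpha$. Hence the vector $\mathbf q$ depends on at most

$$
d=tR|\mathbb U_{b,j}|+W
$$

parameters. Clip each $q_\lambda$ to $[-1,1]$ and round it to a fixed grid in $[-1,1]$ with $O(1/\eta)$ points and spacing at most $\eta$. Call the result $\bar q_\lambda$, and let $H$ be the logarithm of the number of possible vectors $\bar{\mathbf q}$. In case 2, $H\le Qd$.

In case 1 we use the following bound [11, 12]: $m$ real polynomials of degree at most $k$ in $d$ variables have at most $(8ek\max\{1,m/d\})^d$ sign patterns, zeros included.

The first layer has $tnM$ pre-activations at the sample points. They are polynomials in the parameters, of degree at most $|\mathbb A|+1$. Once their signs are fixed, those of the next layer are polynomials of degree at most one higher, and so on. Finally, $O(n/\eta)$ polynomial comparisons determine $\bar{\mathbf q}$. Therefore

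$$
H\le(J+1)\,d\log\Big(c\Big(1+\frac{tMn}{\eta d}\Big)\Big).
$$

Apply $\log(1+aa')\le\log(1+a)+a'$ with $a'=\eta n/((J+1)d)$ and $a=(J+1)tM/\eta^2$. In both cases we obtain

$$
H\le\eta n+c\,d\,\rho,
\tag{7}
$$

where $\rho=\log(2tM/\eta)$ in case 1 and $\rho=Q+\log2B$ in case 2.

**Step 4: One class.** Clipping does not increase $(\sigma_\lambda-q_\lambda)^2$, and rounding changes it by at most $4\eta$. As $z_\lambda^2\ge y_\lambda$, we have, with sums over the class,

$$
\sum T_\lambda(s_0+s_\sigma-\hat s)^2\ge(1-4\eta)\sum y_\lambda-Z,\qquad Z=\sum y_\lambda(2\sigma_\lambda\bar q_\lambda-\bar q_\lambda^2).
$$

For a fixed $\bar{\mathbf q}$, the bounds $\cosh x\le e^{x^2/2}$ and $y_\lambda\le\tau_j$ give

$$
\mathbb E_\sigma\, e^{Z/(2\tau_j)}\le\exp\sum\Big(\frac{y_\lambda^2}{2\tau_j^2}-\frac{y_\lambda}{2\tau_j}\Big)\bar q_\lambda^2\le1 .
$$

Put $\delta_j=\eta e^{-W}2^{-j-1}/B$. By Markov's inequality and a union bound, except with probability $\delta_j$, every possible $\bar{\mathbf q}$ has $Z\le2\tau_j(H+\log(1/\delta_j))$.

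Now use (7) and $\tau_jn\le2\sum y_\lambda$. On this event, every field satisfies

$$
\sum T_\lambda(s_0+s_\sigma-\hat s)^2\ge(1-8\eta)\sum y_\lambda-c\tau_j\big(\rho\,(tR|\mathbb U_{b,j}|+W+j)+\log(2B/\eta)\big).
\tag{8}
$$

**Step 5: All classes.** Sum (8) over the classes, using (5), $B\le t$, and $B\log(2B/\eta)\le ct\rho$. For each sample, except with probability $\eta e^{-W}$ over $\sigma$, every field satisfies

$$
\sum_{\lambda:\,y_\lambda>0}T_\lambda(s_0+s_\sigma-\hat s)^2\ \ge\ (1-8\eta)Y-ct\rho\,\Pi\ \ge\ (1-8\eta)\,\Omega_s(\Lambda R,\Lambda W).
\tag{9}
$$

The last step uses (4), $1-8\eta\ge1/2$, and $\Lambda\ge2ct\rho$, which the definition of $\Lambda$ ensures.

By Fubini and Markov's inequality, for all but a fraction $e^{-W}$ of signs, (9) holds for all fields with probability at least $1-\eta$ over the sample. Fix such a $\sigma$ and any field. Taking expectations over the sample and using (6),

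$$
(1+\eta)\|s_0+s_\sigma-\hat s\|^2\ge(1-\eta)(1-8\eta)\,\Omega_s(\Lambda R,\Lambda W).
$$

This proves the bound. In the pixel basis, $T_\lambda$ is evaluation at a pixel, and (9) involves only the support of $s$. ∎

## C Proof of Thm. 3

Choose an integer $a>1/\delta$ and put $L=n^a$. Let column $y$ of the image be the generator's output on an independent seed $\mathbf r_y$, written with signs. Replacing the columns one at a time shows that this image is indistinguishable from a uniform one.

Row $x$ applies a Boolean function, numbered $f(x)<2^{2^k}$, to seed positions $j_0(x),\dots,j_{k-1}(x)$. So the pixel $(x,y)$ is a fixed function of the integer

$$
2^kf(x)+\sum_{\ell<k}2^\ell\, r_{y,j_\ell(x)} .
$$

This matrix has rank at most $n+1\le R$ for large $n$, and it takes at most $M=2^{k+2^k}$ values. Any function on these values is interpolated by $M$ ReLU units and a bias. Hence $E_s(R,M)=0$.

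For uniform images, apply Thm. 2 in the pixel basis with $\varepsilon=1/4$. At rank $R'$, the overflow is at least $L^2-2L\Lambda R'-\Lambda W$. This is $(1-o(1))L^2$ for both sizes in the theorem, so with overwhelming probability every such field has squared error at least $L^2/2$.

A valid lower bound is never positive on the generated images. If it were positive on a non-negligible fraction of uniform images, it would distinguish the two distributions. A fitting algorithm as in item 2 would also distinguish them, because the error of its output can be computed. ∎

## D Proofs for Sec. 5

**Proof of Cor. 2.** We first show that for line tables, any set of $k\le R^{C/(C-1)}$ coefficients is $(R,0)$-storable. Call a slice *heavy* if it contains more than $R$ of them. Each axis has at most $k/R$ heavy slices. Assign every coefficient that has a light slice to such a slice, and assign the others along axis 1. A heavy slice then receives at most $(k/R)^{C-1}\le R$ coefficients.

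By Cor. 1, $E_s(R,M)$ is therefore at most the best $k$-term squared error, for some $k\gtrsim n/B^2$. Keep as many complete coarse levels as fit in $k/2$ terms. The remaining coefficients $\mathbf z'$ satisfy

$$
\|\mathbf z'\|_p\lesssim(\log L)^{1/p}k^{-(\beta/C+1/2-1/p)} .
$$

Keeping their $\lfloor k/2\rfloor$ largest leaves squared error $\lesssim k^{1-2/p}\|\mathbf z'\|_p^2\lesssim(\log L)^{2/p}k^{-2\beta/C}$.

For the lower bound, give all coefficients of level $j$ the largest common magnitude allowed. Their energy is of order $2^{-2j\beta}$, and the level has $O(2^j)$ slices. At least half of the energy overflows once $2^{jC}\ge c\Lambda(R2^j+RM)$. This happens at a level with $2^{jC}\lesssim\Lambda^2n$, which exists by the bound on $n$. The ball is invariant under sign changes, so Cor. 1 with $\varepsilon=1/2$ applies.

For the linear head, take $2R\le2^j<4R$. Give the $2^j$ diagonal wavelet–wavelet products at level $j$ the coefficient $2^{-j(\beta+1-1/p)}$. This image lies in the ball and has $2^j$ singular values equal to that coefficient. The Eckart–Young theorem gives the claim. ∎

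**Proof of Cor. 3.** Reassign the coefficients stored in the planes $\{1,2\}$, $\{2,3\}$, $\{3,1\}$ to the axes $1$, $2$, $3$, respectively. Each line slice collects from at most $L$ plane slices. A set that is $(\Lambda R,\Lambda W)$-storable for planes is thus $(\Lambda LR,\Lambda LR)$-storable for lines. Apply Thm. 2 to the planes, and Thm. 1 with capacity $\min\{\Lambda LR,N\}$ and $M=1$ to the lines. ∎

**Proof of Prop. 2.** Assign all points to their slices along axis 1. Each slice receives at most $L$, so App. A gives rank $3L+1$ and width 2.

For the lower bound, write $x_1,x_2,x_3$ in base $2n$ with digits $(i_1,i_2,i_3)$, $(j_1,j_2,j_3)$, and $(k_1,k_2,k_3)$. Define a random linear map $\Phi$ axis by axis:

1. Discard every $x_1$ and $x_2$ that has a digit at least $n$.
2. Multiply each remaining slice by an independent random sign.
3. Add up the slices with equal labels, where the labels on the three axes are $(i_1,i_2)$, $(j_2,j_3)$, and $(k_1,k_3)$.

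The map $\Phi$ does not increase tensor rank. The sign products at distinct voxels are orthonormal, so $\mathbb E\|\Phi f\|^2\le\|f\|^2$ for each $f$.

The $n^6$ surviving points of the plane involve no carries. Their labels $(i_1,i_2)$, $(j_2,j_3)$, $(i_1+j_1,i_3+j_3)$ determine all six digits. For each fixed $\Phi$, the array $\Phi s$ therefore has $n^6$ independent random signs inside a cube of side $4n^2$.

A linear head is a ReLU head of width 2. By Thm. 2, for $R\le cn^4$ the best rank-$R$ squared error of $\Phi s$ is at least $n^6/4$ with probability at least $1/2$. For any rank-$R$ approximant $\hat s$ chosen as a function of $s$,

$$
\mathbb E\|s-\hat s\|^2\ge\mathbb E\|\Phi s-\Phi\hat s\|^2\ge n^6/8. \qquad ∎
$$

**Proof of Thm. 4.** Write $\mathbf x=(\mathbf x',x_C)$.

*Upper bound.* Let $n$ be the largest integer with $n\le K$ and $n^{C-2}\le R-1$. By Jackson's theorem, some cosine polynomial $F(\mathbf x')$ with $n$ terms per axis satisfies $\|F-\cos\pi f\|_\infty\lesssim n^{-\beta}$. The function $\gamma=\cos\pi x_C-F$ has rank at most $n^{C-2}+1$.

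Since $1/4\le f\le3/4$, we have $|\cos\pi x_C-\cos\pi f|\gtrsim|x_C-f|$. So $\{\gamma>0\}$ differs from the solid in volume $O(n^{-\beta})$. As $\Gamma\to\infty$, the output $(\Gamma\gamma)_+-(\Gamma\gamma-1)_+$ converges boundedly to the indicator of $\{\gamma>0\}$.

*Lower bound in $R$, for $C\ge3$.* Choose a smooth $f_0$, close to $1/2$ in Hölder norm and constant near the boundary, that equals $1/2+a\sum_{c<C}(x_c-1/2)$ on an interior cube, with $a>0$ small. Tile that cube by $n^{C-1}$ cubes of side $h\asymp1/n$ with corners $\mathbf x_{\mathbf i}'$. Let $\varphi\ge0$ be a smooth bump of height 1 supported inside the unit cube. For a small constant $a'$, the graphs

$$
f_\sigma(\mathbf x')=f_0(\mathbf x')+a'h^\beta\sum_{\mathbf i}\sigma_{\mathbf i}\,\varphi\big((\mathbf x'-\mathbf x'_{\mathbf i})/h\big)
$$

define members of $\mathbb H^\beta$.

Fix $\mathbf u$ with $\varphi(\mathbf u)\ge1/2$, and fix $|v|<1/2$. Consider the points

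$$
\mathbf x'=\mathbf x_{\mathbf i}'+h\mathbf u,\qquad x_C=f_0(\mathbf x')+a'h^\beta v .
$$

The indicator equals $(1+\sigma_{\mathbf i})/2$ at the point indexed by $\mathbf i$. Every coordinate, including $x_C$, takes only $O(n)$ values, so these points lie in a grid of side $O(n)$.

Choose $n\asymp R^{1/(C-2)}$ with a large enough constant, so that half of the $n^{C-1}$ points overflow. By the last statement of Thm. 2, with $s_0=1/2$, every FUTON has summed squared error $\gtrsim n^{C-1}$ on these points, for at least half of the signs.

As $(\mathbf u,v)$ varies, the points sweep disjoint regions with Jacobian $a'h^{C-1+\beta}$. Integrating, and averaging over $\sigma$, shows that some solid has squared error $\gtrsim h^\beta\asymp R^{-\beta/(C-2)}$.

*Lower bound in $K$.* Repeat the argument with $f_0=1/2$ and $n$ bumps depending on $x_1$ only. Fix $u$, $v$, and $x_2,\dots,x_{C-1}$. The $n$ points then lie on a line parallel to axis 1.

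On this line, each pre-activation is a combination of the $K$ fixed cosines. So the FUTON is a head with $O(KM)$ weights on a fixed encoding, and Thm. 2 applies with rank 0. For $n\asymp K$ with a large enough constant, the summed squared error is $\gtrsim n$ for at least half of the signs. Integrating and averaging as before gives $K^{-\beta}$. ∎
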